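# One Noise for Many Privacy Guarantees: Merging at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson, Pagh, Steiner and Torkamani showed that Laplace noise has the privacy of Gaussian noise in addition to its own, at a constant cost in variance. We extend this phenomenon to arbitrary noise distributions, for privacy parameters $\varepsilon\le1$ and $\delta\le1/2$.

First, take any $J$ noise distributions on $\mathbb R^d$ with second moment matrices at most $\Sigma$. We show that a single noise with covariance at most $O(\log 2J)\,\Sigma$ retains every $(\varepsilon,\delta)$ guarantee of each of them, for every query. Adding the noises would cost a factor $J$.

Second, fix $d$ linear queries on histograms of unbounded size, and a separate mechanism for each point of a privacy curve. One mechanism attains the whole curve. Its squared error grows by $O(\log\log d)$ if the given mechanisms share a bound on their error matrices, and by $O(\log d)$ if they share only a bound on mean squared error.

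All three factors are optimal, the first whenever $J\le5^d$. The results are existential, and we give no efficient sampler.

## 1 Introduction

A differentially private (DP) mechanism satisfies many guarantees at once, with one value of $\varepsilon$ for each $\delta$. The best noise for one of them can be poor for another. Andersson, Pagh, Steiner and Torkamani [1] observed that there is little need to choose between Laplace and Gaussian noise. Laplace noise of comparable variance has the Gaussian $\ell_2$ guarantee and keeps its own pure $\ell_1$ guarantee. They also expect that neither distribution is always the best one. This raises the question of whether one must choose when there are many candidates, each with its own shape.

A *workload* is a matrix $A\in\mathbb R^{d\times N}$. Inputs are histograms $x\in\mathbb Z_{\ge0}^N$, and neighboring inputs differ by one in one coordinate. A mechanism $\mathcal M$ has *error matrix at most $\Sigma$* if
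$$\mathbb E(\mathcal M(x)-Ax)(\mathcal M(x)-Ax)^\top\preceq\Sigma\quad\text{for all }x.$$
Its *mean squared error* is $\sup_x\mathbb E|\mathcal M(x)-Ax|^2$.

A noise vector $Z$ *$(\varepsilon,\delta)$-hides* $a\in\mathbb R^d$ if, for both signs and all Borel sets $S$,
$$\Pr[Z\pm a\in S]\le e^\varepsilon\Pr[Z\in S]+\delta .$$
Thus $Ax+Z$ is $(\varepsilon,\delta)$-DP exactly when $Z$ hides every column of $A$. We call $(\varepsilon,\delta)$ *admissible* if $0\le\varepsilon\le1$ and $0\le\delta\le1/2$.

### 1.1 Our contributions

We write $c,C$ for positive absolute constants and $\log$ for $\log_2$. The sum of $J$ independent noises has all of their guarantees, at up to $J$ times the variance. Our main result lowers this cost exponentially.

**Theorem 1.** *Let $Z_1,\dots,Z_J$ be random vectors in $\mathbb R^d$ with $\mathbb EZ_jZ_j^\top\preceq\Sigma$. There is a centered log-concave random vector $Z$ with*
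$$\mathbb EZZ^\top\preceq C\log(2J)\,\Sigma$$
*such that, for every $a\in\mathbb R^d$ and every admissible $(\varepsilon,\delta)$, if some $Z_j$ $(\varepsilon,\delta)$-hides $a$, then so does $Z$.*

The bound holds in every direction and does not depend on $d$, $\varepsilon$ or $\delta$. For a fixed workload, the dependence on the number of mechanisms can be removed too.

**Theorem 2.** *Let $A\in\mathbb R^{d\times N}$ and let $\mathcal P$ be any set of admissible pairs. Suppose that for each $(\varepsilon,\delta)\in\mathcal P$ we are given an $(\varepsilon,\delta)$-DP mechanism for $A$. In each case below, there is a single noise $Z$ such that $Ax+Z$ is $(\varepsilon,\delta)$-DP for all $(\varepsilon,\delta)\in\mathcal P$.*

*(a) If all the mechanisms have error matrix at most $\Sigma$, we can take $\mathbb EZZ^\top\preceq C\log\log(4d)\,\Sigma$.*

*(b) If all have mean squared error at most $R^2$, we can take $\mathbb E|Z|^2\le C\log(2d)\,R^2$.*

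The given mechanisms may be biased and data dependent, and $\mathcal P$ may include pure guarantees.

**Theorem 3.** *In the worst case, a factor $\Omega(\log J)$ is necessary in Theorem 1 for $J\le5^d$. Factors $\Omega(\log\log d)$ and $\Omega(\log d)$ are necessary in Theorem 2(a) and 2(b), even if the combined mechanism is arbitrary and only its mean squared error is measured.*

Theorem 1 also has a consequence in convex geometry.

**Corollary 4.** *If $K_1,\dots,K_J\subset\mathbb R^d$ are origin-symmetric isotropic convex bodies of volume one, then*
$$\operatorname{vol}\Big(\operatorname{conv}\bigcup_jK_j\Big)^{1/d}\le C\sqrt{\log 2J}.$$

### 1.2 Overview of technical ideas

**Working with scores.** The privacy of a noise is governed by its score, the gradient of its negative log-density. Taking a conditional expectation of the score can only improve the relevant tail bounds. We therefore look for one random vector that is dominated by all $J$ scores, up to scaling. We then turn it into the score of a new noise, whose covariance is bounded by the Fisher information of the vector.

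**Making each score almost Gaussian.** From each score, scaled by $O(\sqrt k)$, we extract a vector whose Fisher information relative to the standard Gaussian is $O(e^{-2k})$ in every direction. This is the main step. We write a smoothed score as a stochastic integral and correct its diffusion coefficient. The correction fails only on rare eigenspaces, which we control by an estimate on Wiener chaos.

**Merging.** By the Gaussian correlation inequality, the $J$ almost Gaussian vectors have a common minorant, and their errors add. So $k=O(\log 2J)$ suffices.

### 1.3 Related work

For continual counting, Harrison and Leeman [2] show that the better of the Laplace and Gaussian tree mechanisms, with blocking, is asymptotically optimal; see also [3]. Only two noises then need to be merged. Wei, Bienstock and Polychroniadou [4] compare Gaussian noise with other spherical noise in high dimension.

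The work on general workloads in [5, 6, 7, 8] treats one privacy guarantee at a time. Edmonds, Nikolov and Ullman [8] replace an arbitrary noise by a Gaussian with proportional covariance. This merges guarantees at a cost logarithmic in $1/\delta$, and gives nothing for $\delta=0$. For pure DP and $N$ individual columns, factors of order $\log(N/d)$ appear in [5, 7]. They come from the bounds of Bárány–Füredi and Gluskin on convex hulls of points, and Corollary 4 is an analogue for hulls of bodies. Universal optimality across loss functions [9] is a different question from ours.

Several of our tools come from elsewhere. The reduction to data-independent noise is from [6]. Extracting a Gaussian from a martingale goes back to Maurey and is used by Eldan and Lehec [10]. The preprint [11] relates convex-order minorants to Gaussian correlation, and Lemma 8 is a statement of that kind for Fisher information. Lemma 9 uses moment measures [12], in a way related to Fathi's Stein kernels [13].

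## 2 Preliminaries

We write $G$ for a standard Gaussian vector and $\gamma$ for its law. The Ornstein–Uhlenbeck operator $P_r$ multiplies the $n$th Hermite component, or Wiener chaos, by $r^n$. We fix a small absolute constant $\eta>0$.

A vector hidden with $\delta<1$ lies in the range of the second moment matrix of the noise. We may therefore restrict to the range of $\Sigma$ and change coordinates so that $\Sigma=\eta I$.

A square integrable vector $Y$ has *score* $s$ if $s$ is a square integrable function of $Y$ with $\mathbb E[s\,\varphi(Y)]=\mathbb E\nabla\varphi(Y)$ for all $\varphi\in C_c^\infty$. Then $\mathbb E sY^\top=I$, which gives the Cramér–Rao bound $\mathbb E|s|^2\,\mathbb E|Y|^2\ge d^2$. Put
$$F(Y)=\mathbb E ss^\top,\qquad F_\gamma(Y)=\mathbb E(s-Y)(s-Y)^\top .$$
We have $F(Y)\preceq F_\gamma(Y)+2I$. As quadratic forms, both matrices are convex and weakly lower semicontinuous in the law of $Y$. If $Y'$ is independent of $Y$, the score of $Y+Y'$ is $\mathbb E[s\mid Y+Y']$.

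Write $Y\sqsubseteq X$ if
$$\mathbb E(|\langle Y,a\rangle|-t)_+\le\mathbb E(|\langle X,a\rangle|-t)_+\quad\text{for all }a\in\mathbb R^d,\ t\ge0.$$
By Jensen's inequality, every conditional expectation of $X$ is $\sqsubseteq X$. Likewise $\sum c_iY_i\sqsubseteq X$ whenever each $Y_i\sqsubseteq X$ and $\sum|c_i|\le1$.

Besides standard stochastic calculus [14] and the Prékopa–Leindler inequality, we use two theorems.

- **Gaussian correlation [15].** For bounded, even, log-concave functions $f_j$ of a centered Gaussian vector, $\mathbb E\prod f_j\ge\prod\mathbb Ef_j$.
- **Moment measures [12].** Let $\nu$ be a centered probability measure with finite second moment, not supported on a hyperplane. There is a probability density $e^{-f}$, with $f$ convex, whose score is $\nabla f$ and has law $\nu$. Its Legendre transform $U=f^*$ satisfies $\ln\int e^{-V^*}\le\int(V-U)\,d\nu$ for every finite convex $V$.

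**Lemma 5.** *Let $\mathcal M$ be a mechanism for $A$ with finite mean squared error. There is a noise $Z$ such that $Ax+Z$ satisfies every $(\varepsilon,\delta)$ guarantee of $\mathcal M$, and the same bounds on error matrix and mean squared error.*

*Proof.* Let $x$ be uniform on $\{1,\dots,n\}^N$ and put $Z_n=\mathcal M(x)-Ax$. Then $Z_n\pm Ae_i=\mathcal M(x)-Ax'$, where $x'=x\mp e_i$ leaves the box with probability $1/n$. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, comparing $\mathcal M(x)$ with $\mathcal M(x')$ shows that $Z_n$ $(\varepsilon,\delta+1/n)$-hides each column.

Take a weak subsequential limit. The privacy inequalities pass to the limit through continuous test functions, and the moment bounds through Fatou's lemma. ∎

**Lemma 6.** *Let $Z$ be independent of $G$, and let $X=\mathbb E[G\mid Z+G]$ be the score of $Z+G$.*

*(a) If $Z$ $(\varepsilon,\delta)$-hides $a$, then $\mathbb E(|\langle X,a\rangle|-\varepsilon-|a|^2/2)_+\le2\delta$.*

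*(b) Suppose $\mathbb EZZ^\top\preceq\eta I$. Then $(1-\eta)I\preceq\mathbb EXX^\top=\mathbb EXG^\top\preceq I$. If $Z$ also $(\varepsilon,\delta)$-hides $a$, with $\varepsilon\le3$ and $\delta\le1/2$, then*
$$|a|\le10\varepsilon+20\delta,\qquad\mathbb E(|\langle X,a\rangle|-2\varepsilon)_+\le4\delta .$$

*(c) If a noise has score $s$ and $\mathbb E(|\langle s,a\rangle|-\varepsilon)_+\le\delta/2$, with $\varepsilon\le1$, then it $(\varepsilon,\delta)$-hides $a$.*

*Proof.* (a) The density $p$ of $Z+G$ satisfies
$$\frac{p(w-a)}{p(w)}=\mathbb E\big[e^{\langle G,a\rangle-|a|^2/2}\mid Z+G=w\big]\ge e^{\langle X,a\rangle-|a|^2/2}.$$
Since $Z+G$ also hides $a$, we have $\int(p(w-a)-e^\varepsilon p(w))_+\,dw\le\delta$. Use $(e^t-e^\varepsilon)_+\ge(t-\varepsilon)_+$ and add the bounds for $a$ and $-a$.

(b) For a unit vector $\theta$ we have $\mathbb E\langle X,\theta\rangle\langle Z+G,\theta\rangle=1$. Cauchy–Schwarz gives the lower matrix bound, and Jensen gives the upper one.

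Test privacy on $\{y:\langle y,a\rangle\ge|a|^2/2\}$. With $b=4\eta/|a|^2$, Chebyshev's inequality gives $1-b\le e^3b+1/2$. Hence $|a|\le1/5$ for small $\eta$.

Let $\xi=\langle X,a\rangle$. Then $\mathbb E\xi^2\ge|a|^2/2$ and $\mathbb E\xi^4\le3|a|^4$, so Hölder's inequality gives $\mathbb E|\xi|\ge|a|/5$. By (a), $|a|/5\le\varepsilon+|a|/10+2\delta$. Thus $|a|^2/2\le|a|/10\le\varepsilon+2\delta$, and both claims follow.

(c) Call the noise $Z'$. For smooth $0\le\varphi\le1$, the function $u(t)=\mathbb E\varphi(Z'\pm ta)$ satisfies $u'\le\varepsilon u+\delta/2$. Integrating gives $u(1)\le e^\varepsilon u(0)+\delta$. ∎

## 3 Building noise from scores

Call a map $e\in W^{1,2}(\gamma;\mathbb R^d)$ *$\alpha$-small* if, for every unit vector $\theta$,
$$\mathbb E\langle e(G),\theta\rangle^2\le\alpha\qquad\text{and}\qquad\mathbb E|De(G)\theta|^2\le\alpha .$$

**Lemma 7.** *If $e$ is $\alpha$-small and $\alpha\le1/16$, there is $Y\sqsubseteq2(G+e(G))$ with $F_\gamma(Y)\preceq75\alpha I$.*

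*Proof.* Take independent $G_1,G_2,\dots$ and $c_i=\sqrt3\,2^{-i}$, so that $\sum c_i^2=1$ and $\sum c_i=\sqrt3$. Put $Y=\sum c_i(G_i+e(G_i))$.

To move $Y$ in a unit direction $\theta$, we move the $G_i$ in turn and pass each error to the next one. Define
$$r_1=0,\qquad v_i=c_i\theta+r_i/c_i,\qquad r_{i+1}=-c_i\,De(G_i)v_i .$$
The vector $v_i$ is independent of $G_i$, so $\|r_{i+1}/c_{i+1}\|_2\le2\sqrt\alpha\,(c_i+\|r_i/c_i\|_2)$. Hence $\sum\|r_i/c_i\|_2\le4\sqrt{3\alpha}$. Gaussian integration by parts in $G_i$ gives
$$\mathbb E\,\varphi(Y)\langle G_i,v_i\rangle=\mathbb E\langle\nabla\varphi(Y),\,c_i^2\theta+r_i-r_{i+1}\rangle .$$
Summing over $i$ shows that $Y$ has a score, with $\langle s,\theta\rangle=\mathbb E[\sum\langle G_i,v_i\rangle\mid Y]$. Finally,
$$\sum\langle G_i,v_i\rangle-\langle Y,\theta\rangle=\sum\langle G_i,r_i/c_i\rangle-\sum c_i\langle e(G_i),\theta\rangle$$
has $L^2$ norm at most $5\sqrt{3\alpha}$. ∎

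**Lemma 8.** *If $Y_1,\dots,Y_J$ have scores, there is $Y$ with $Y\sqsubseteq Y_j$ for all $j$ and $F_\gamma(Y)\preceq S:=\sum_jF_\gamma(Y_j)$.*

*Proof.* Fix $Q\succ0$. For a nonnegative finite combination $\Phi$ of functions $(|\langle y,a\rangle|-t)_+$, put
$$\mathcal E(\Phi)=\inf_Y\big\{\operatorname{tr}(QF_\gamma(Y))+\mathbb E\Phi(Y)\big\}.$$
The laws with a score are the probability measures $u^2\gamma$ with $u\in W^{1,2}(\gamma)$, and then $F_\gamma=4\int\nabla u\nabla u^\top d\gamma$. So $\mathcal E(\Phi)$ is the lowest eigenvalue of an Ornstein–Uhlenbeck operator with potential $\Phi$. Its ground state is nonnegative, so the Feynman–Kac formula gives
$$\mathcal E(\Phi)=-\lim_{T\to\infty}\frac1T\ln\mathbb E\exp\Big(-\int_0^T\Phi(\xi_t)\,dt\Big).$$
Here $\xi$ is a stationary centered Gaussian process depending only on $Q$.

Apply Gaussian correlation to Riemann sums of the integrals and pass to the limit. This gives
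$$\mathcal E\Big(\sum\Phi_j\Big)\le\sum\mathcal E(\Phi_j)\le\operatorname{tr}(QS)+\sum\mathbb E\Phi_j(Y_j).\tag{1}$$
The outer inequality extends to $Q\succeq0$ by adding a vanishing multiple of $I$.

Consider the constraint $F_\gamma(Y)\preceq S$ together with finitely many of the inequalities that define $Y\sqsubseteq Y_j$. All are convex in the law of $Y$. They can be met with arbitrarily small slack, since otherwise a separating hyperplane would give $Q\succeq0$ and $\Phi_j$ contradicting (1).

The identity $d=\mathbb E|Y|^2+\mathbb E\langle s-Y,Y\rangle$ bounds the second moments of these approximate solutions. Exhaust a countable dense set of pairs $(a,t)$, let the slack tend to zero, and take a weak limit. ∎

**Lemma 9.** *If $Y$ has a score, there is a centered log-concave noise with covariance at most $F(Y)$ and score $\sqsubseteq Y$.*

*Proof.* Multiply $Y$ by a random sign and add $\kappa G$, with $\kappa>0$. The result $Y_\kappa$ has $F(Y_\kappa)\preceq F(Y)$. Let $s$ be its score, and let $f$ and $U$ be given by the moment measure theorem for its law. Translate $f$ so that $Z_\kappa\sim e^{-f}$ is centered. We may take $Y_\kappa=\nabla f(Z_\kappa)$. Since $Y_\kappa$ has a positive density, $U$ is finite everywhere and $Z_\kappa=\nabla U(Y_\kappa)$ almost surely.

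Fix $\theta$ and put $V(y)=\frac12(U(y+t\theta)+U(y-t\theta))$. Then
$$V^*\Big(\frac{z_1+z_2}2\Big)\le\frac{f(z_1)-t\langle\theta,z_1\rangle}2+\frac{f(z_2)+t\langle\theta,z_2\rangle}2 .$$
Prékopa–Leindler and the variational inequality for $U$ give
$$\tfrac12\ln\mathbb Ee^{t\langle Z_\kappa,\theta\rangle}+\tfrac12\ln\mathbb Ee^{-t\langle Z_\kappa,\theta\rangle}\le\tfrac12\int_0^t\mathbb E\big[\partial_\theta U(Y_\kappa+r\theta)-\partial_\theta U(Y_\kappa-r\theta)\big]\,dr .$$
Because of the Gaussian smoothing, the likelihood ratio of $Y_\kappa+r\theta$ to $Y_\kappa$ is $1+r\langle s,\theta\rangle+o(r)$ in $L^2$. Comparing terms of order $t^2$ yields
$$\mathbb E\langle Z_\kappa,\theta\rangle^2\le\mathbb E\langle Z_\kappa,\theta\rangle\langle s,\theta\rangle .$$
By Cauchy–Schwarz, $\operatorname{Cov}Z_\kappa\preceq F(Y)$.

Let $(Z,Y')$ be a weak subsequential limit of $(Z_\kappa,Y_\kappa)$ as $\kappa\to0$. Then $Z$ is centered and log-concave, with the same covariance bound, and $\mathbb E[Y'\varphi(Z)]=\mathbb E\nabla\varphi(Z)$. Its score is $\mathbb E[Y'\mid Z]\sqsubseteq Y$. ∎

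## 4 Proving Theorem 1

### 4.1 Passing to log-concave noise

The main step needs a score with bounded derivative, which the next lemma will provide. The freedom to perturb $X$ is used in Section 5.

**Lemma 10.** *Let $\mathbb EZZ^\top\preceq\eta I$ and $X=\mathbb E[G\mid Z+G]$, and suppose $\mathbb E|X'-X|^2\le\eta$. There is a centered log-concave noise with covariance at most $3I$ and score $\sqsubseteq4X'$.*

*Proof.* Put $h(G)=\mathbb E[X\mid G]$, with Hermite components $h_m$. The field $h$ is an average of the gradient fields $y\mapsto-\nabla\ln p(z+y)$, where $p$ is the density of $Z+G$. Hence every $Dh_m$ is symmetric.

We have $h_0=0$ and $h_1(y)=Hy$, where $H=\mathbb EXX^\top$. For unit $\theta$, Lemma 6(b) gives
$$\sum_{m\ge2}\mathbb E\langle h_m,\theta\rangle^2\le\theta^\top(H-H^2)\theta\le\eta .$$
By symmetry, $\mathbb E|Dh_m\theta|^2=m\,\mathbb E\langle h_m,\theta\rangle^2$. It follows that
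$$2P_{1/2}h-\mathrm{id}=(H-I)\,\mathrm{id}+\sum_{m\ge2}2^{1-m}h_m$$
is $\eta$-small.

Replacing $X$ by $X'$ changes this map by at most $2\sqrt\eta$ in $L^2$, and its Jacobian by at most $\sqrt\eta$. We obtain a $9\eta$-small map $e$ with $G+e(G)\sqsubseteq2X'$. Now apply Lemmas 7 and 9. ∎

### 4.2 An estimate on Wiener chaos

In this subsection and the next, $h:\mathbb R^d\to\mathbb R^d$ is a gradient field with
$$0\preceq Dh\preceq I,\qquad\mathbb Eh(G)=0,\qquad\mathbb EDh(G)\succeq(1-\eta)I .\tag{2}$$
Fix an integer $k\ge1$ and put $\tau=c/k$. Define
$$h_t(x)=\mathbb Eh(x+\sqrt{1-t}\,G),\qquad M_t(x)=I-Dh_t(x),\qquad T_t(x)u=\partial_uM_t(x).$$
We view $T_t(x)$ as an operator from $\mathbb R^d$ to matrices with the Frobenius norm. Since $h$ is a gradient, $\partial_uM_t=D(M_tu)$. Gaussian integration by parts and Bessel's inequality then give $\|T_{1/2}(x)\|\le\sqrt2$.

Let $(B,B')$ be a standard Brownian motion in $\mathbb R^{2d}$, and abbreviate $M_t=M_t(B_t)$ and $T_t=T_t(B_t)$. For a vector- or matrix-valued functional $u$ of $(B,B')$, with chaos components $u_n$, put
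$$\|u\|_*^2=\sum_ne^{2\min(n,k)}\|u_n\|_2^2 .$$

For a function $\phi(x,y)$, let $\phi[M]$ multiply the $(i,j)$ entry of a matrix, written in an eigenbasis of $M$, by $\phi(\lambda_i,\lambda_j)$. Thus $x^iy^j$ acts as $u\mapsto M^iuM^j$. A function of $x$ alone also acts on vectors. Call $\phi$ *regular* if it is continuous on $[0,1]^2$ and agrees near the origin with a convergent power series.

**Lemma 11.** *Fix finitely many regular functions $\phi$. If $\eta$ and $c$ are small enough, then for $0<t\le\tau$,*
$$\|T_tu\|_*\le C\|u\|_*,\qquad\|\phi[M_t]u\|_*\le C\|u\|_* .$$
*If $\phi$ vanishes near the origin, then also $\|\phi[M_t]u\|_2\le Ce^{-k}\|u\|_*$. All constants depend only on the chosen functions.*

*Proof.* **One multiplication.** Write $\|u\|_{(r)}=\|P_r^{-1}u\|_2$. Let $K$ be an operator-valued functional with $\|K\|\le2$ pointwise, and let $\rho\le\sqrt{2\tau}$. We claim that for $1/e\le r$ and $r'=re^{1/k}\le1$,
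$$\|(P_\rho K)u\|_{(r')}\le\big(\|\mathbb EK\|+C\sqrt{k\tau}\big)\|u\|_{(r)} .\tag{3}$$

Write $u=P_rv$ and $q=r/r'$. From independent Brownian paths $\omega_0,\dots,\omega_4$, form
$$\omega'=\sqrt q\,\omega_0+\sqrt{1-q}\,\omega_1,\qquad\omega=r'\omega'+\sqrt{1-r'^2}\,\omega_4,$$
$$\omega_v=\sqrt q\,\omega_0+\sqrt{1-q}\,\omega_2,\qquad\omega_K=a\omega_1+b\omega_2+\sqrt{1-a^2-b^2}\,\omega_3 .$$
Here $a=\rho/(r'\sqrt{1-q})$ and $b=\rho r/\sqrt{1-q}$, both at most $C\sqrt{k\tau}$.

The paths $\omega_v$ and $\omega_K$ have correlations $r$ and $\rho$ with $\omega$, and $r\rho$ with each other. They are therefore independent given $\omega$. Hence $(P_\rho K)u=P_{r'}w$, where $w=\mathbb E[K(\omega_K)v(\omega_v)\mid\omega']$.

Conditioning on $(\omega_0,\omega_1)$ instead of $\omega'$ can only increase the norm of $w$. For fixed $\omega_0$, this conditional expectation applies $P_{\sqrt2a}\Theta P_{\sqrt2b}$ to $v(\omega_v)$, viewed as a function of $\omega_2$, where
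$$(\Theta g)(\omega_1)=\mathbb E_{\omega_2}K\big((\omega_1+\omega_2)/\sqrt2\big)\,g(\omega_2).$$
We have $\|\Theta\|\le2$, $\|\mathbb E\Theta\mathbb E\|=\|\mathbb EK\|$ and $\|P_s-\mathbb E\|\le s$. This proves (3).

Take $\rho=\sqrt{2t}$. Then $M_t=P_\rho K$ for $K=M_{1/2}(B_t/\rho)$, and likewise for $T_t$. By (2), left or right multiplication by $M_t$ satisfies (3) with the factor $\beta=\eta+C\sqrt c$. For $T_t$ the factor is $O(1)$.

**High degrees.** We always have $\|u\|_*\le e^k\|u\|_2$, with equality if $u$ has only degrees above $k$. For such $u$, all claims follow from the pointwise operator bounds.

**Low degrees.** Suppose $u$ has degree at most $k$, so that $\|u\|_*=\|u\|_{(1/e)}$. For $m\le k$, the inequality $\min(n,k)\le m+n(1-m/k)$ gives $\|\cdot\|_*\le e^m\|\cdot\|_{(e^{m/k-1})}$. With $m=1$, this and (3) prove the bound for $T_t$. Iterating (3) gives, for $i+j=m\le k$,
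$$\|M_t^iuM_t^j\|_2\le\beta^m\|u\|_*,\qquad\|M_t^iuM_t^j\|_*\le(e\beta)^m\|u\|_* .$$

Write $\phi=\sum_{i+j<k}c_{ij}x^iy^j+\psi$, where the sum is the Taylor polynomial. For some $C_0$ independent of $k$, we have $|c_{ij}|\le C_0^{i+j+1}$ and $|\psi|\le C_0^{k+1}\max(x,y)^k$ on $[0,1]^2$. Near the origin this follows from the tail of the series, and elsewhere from the boundedness of $\phi$.

Choose $\beta\le1/(2eC_0)$. The Taylor polynomial contributes at most $C\|u\|_*$ to the $*$-norm. The remainder satisfies
$$\|\psi[M_t]u\|_2\le C_0^{k+1}\big(\|M_t^ku\|_2+\|uM_t^k\|_2\big)\le Ce^{-k}\|u\|_* .$$
For vectors, omit the right multiplications. If $\phi$ vanishes near the origin, then $\phi=\psi$. ∎

### 4.3 Extracting a Gaussian

**Proposition 12.** *Under (2), for every integer $k\ge1$ there is a $Ce^{-2k}$-small map $\mathsf e$ with $G+\mathsf e(G)\sqsubseteq C\sqrt k\,h(G)$.*

*Proof.* Fix a smooth $\sigma:\mathbb R\to[0,1/2]$ that equals $1/(4(1-x))$ for $|x|\le1/4$. Put
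$$\bar\sigma=\sqrt{1-\sigma^2},\qquad\Delta(x)=4(1-x)\sigma(x)-1 .$$
Note that $\Delta$ vanishes near $0$. For independent Brownian motions $W,W'$, solve
$$dB=\sigma(M_t)\,dW+\bar\sigma(M_t)\,dW',\qquad dB'=\bar\sigma(M_t)\,dW-\sigma(M_t)\,dW'$$
on $[0,\tau]$, starting from zero. The coefficients are smooth with bounded derivatives. By Lévy's theorem, $(B,B')$ is a standard Brownian motion. The same formulas express $(dW,dW')$ in terms of $(dB,dB')$.

Itô's formula gives
$$4h_\tau(B_\tau)=W_\tau+E+4\int_0^\tau(I-M_t)\bar\sigma(M_t)\,dW',\qquad E=\int_0^\tau\Delta(M_t)\,dW .$$
The integral against $W'$ has mean zero given $W$. Put $G=W_\tau/\sqrt\tau$ and $\mathsf e(G)=\mathbb E[E\mid G]/\sqrt\tau$. Since $h_\tau(B_\tau)$ is a conditional expectation of $h$ at a standard Gaussian,
$$G+\mathsf e(G)=4\tau^{-1/2}\,\mathbb E[h_\tau(B_\tau)\mid G]\sqsubseteq4\tau^{-1/2}h(G).$$

It remains to show that $\mathsf e$ is small. Fix a unit vector $\theta$. The Itô isometry and Lemma 11 give
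$$\mathbb E\langle\mathsf e(G),\theta\rangle^2\le\frac1\tau\int_0^\tau\|\Delta(M_t)\theta\|_2^2\,dt\le Ce^{-2k}.$$

For the derivative, shift $W$ along the path $t\mapsto t\theta/\sqrt\tau$. This moves $G$ in direction $\theta$ and fixes the independent Brownian bridge. Let $u_t$ and $\dot E$ be the resulting derivatives of $B_t$ and $E$. Then $D\mathsf e(G)\theta=\mathbb E[\dot E\mid G]/\sqrt\tau$.

The derivative of a matrix function $g(M)$ is $g^{(1)}[M]$, where $g^{(1)}(x,y)=(g(x)-g(y))/(x-y)$. Therefore
$$u_t=\tau^{-1/2}\!\int_0^t\sigma(M_r)\theta\,dr+\int_0^t\sigma^{(1)}[M_r](T_ru_r)\,dW+\int_0^t\bar\sigma^{(1)}[M_r](T_ru_r)\,dW' .$$
Rewriting the integrals against $(B,B')$ multiplies $\sigma^{(1)}$ and $\bar\sigma^{(1)}$ by $\pm\sigma(y)$ or $\bar\sigma(y)$. All these products are regular. An Itô integral raises the chaos degree by exactly one, so
$$\Big\|\int H_r\,d(B,B')\Big\|_*^2\le e^2\int\|H_r\|_*^2\,dr .$$
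Lemma 11 now gives $\sup_t\|u_t\|_*\le C\sqrt\tau\,(1+\sup_t\|u_t\|_*)$. The supremum is finite because $\|\cdot\|_*\le e^k\|\cdot\|_2$. For small $c$ it is therefore at most $1$.

Finally,
$$\dot E=\tau^{-1/2}\!\int_0^\tau\Delta(M_t)\theta\,dt+\int_0^\tau\Delta^{(1)}[M_t](T_tu_t)\,dW .$$
Both $\Delta$ and $\Delta^{(1)}$ vanish near the origin. Lemma 11 gives $\|\dot E\|_2\le C\sqrt\tau\,e^{-k}$, as required. ∎

### 4.4 Merging

*Proof of Theorem 1.* Normalize so that $\Sigma=\eta I$, and let $X_j$ be the score of $Z_j+G$. Lemma 10 and a rescaling give a log-concave noise $Z_j'$ with second moment matrix at most $\eta I$ and score $\sqsubseteq CX_j$.

Let $e^{-f_j}$ be the density of $Z_j'+G$. It is log-concave, and $\nabla^2f_j(w)=I-\operatorname{Cov}(G\mid Z_j'+G=w)$. So $0\preceq\nabla^2f_j\preceq I$. By Lemma 6(b), the field $h^{(j)}(y)=\mathbb E\nabla f_j(Z_j'+y)$ satisfies (2). It is obtained from the score of $Z_j'$ by conditional expectations, so $h^{(j)}(G)\sqsubseteq CX_j$.

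Take $k=\lceil C\log2J\rceil$. Proposition 12 and Lemma 7 give $Y_j\sqsubseteq C\sqrt k\,X_j$ with $F_\gamma(Y_j)\preceq I/J$. Lemma 8 gives a common minorant $Y$ with $F(Y)\preceq3I$. Lemma 9 then gives a centered log-concave noise with covariance at most $3I$ whose score is $\sqsubseteq C\sqrt k\,X_j$ for every $j$.

Multiply this noise by $8C\sqrt k$. Its covariance is now at most $O(k)I$, and its score is $\sqsubseteq X_j/8$ for every $j$. By Lemma 6(b) and (c), it has every admissible guarantee of every $Z_j$. ∎

*Proof of Corollary 4.* By the slicing theorem [16], the uniform measure on an isotropic body of volume one has covariance at most $CI$. So the noise with density proportional to $e^{-\|z\|_{K_j}}$ has covariance at most $Cd^2I$. It $(t,0)$-hides every vector in $tK_j$.

Let $e^{-f}$ be the density given by Theorem 1. Then $f$ is $1$-Lipschitz for the norm of $K=\operatorname{conv}\bigcup K_j$, so $1\ge e^{-\min f}\,d!\operatorname{vol}K$. Also $\min f$ is at most the entropy of $e^{-f}$, which is at most $\frac d2\ln(Cd^2\log2J)$ by the covariance bound. Combining the two inequalities gives the claim. ∎

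## 5 One noise for the whole privacy curve

We show that $O(\log2d)$ noises cover any privacy curve. We start with very small $\delta$.

**Lemma 13.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that a noise $Z$ in $\mathbb R^d$ $(\varepsilon,\delta)$-hides the columns of $A$, where $0<\varepsilon\le1$ and $\delta\le\varepsilon e^{-C_1d}$. Then some centered noise has covariance at most $C\,\mathbb EZZ^\top$ and a score $s$ with $|\langle s,a\rangle|\le\varepsilon/3$ almost surely, for every column $a$.*

*Proof.* Normalize $Z$, and let $K$ be the symmetric convex hull of the columns. By Lemma 6(b) and convexity, $\Pr[|\langle X,a\rangle|>3\varepsilon]\le4\delta/\varepsilon$ for all $a\in K$.

Take a $1/2$-net of $K$ in its own norm, of size at most $5^d$. It shows that $\sup_{a\in K}|\langle X,a\rangle|\le6\varepsilon$ outside an event of probability $4\cdot5^de^{-C_1d}$. Let $X'$ be zero on that event and equal to $X$ elsewhere. Since $\mathbb E|X|^4\le3d^2$, we have $\mathbb E|X'-X|^2\le\eta$ for large $C_1$. Apply Lemma 10 and multiply the resulting noise by $72$. ∎

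*Proof of Theorem 2.* By Lemma 5, we may assume that each mechanism adds data-independent noise. Put $\lambda_i=25^{-2^i}$, and let $L=O(\log2d)$ be the least index with $\lambda_L\le e^{-C_1d}$. Divide $\mathcal P$ into the $L+2$ classes listed below.

In each nonempty class, choose $(\varepsilon_0,\delta_0)$ with $\varepsilon_0+\delta_0$ at most twice its infimum over the class. If that infimum is zero, then $A=0$ by Lemma 6(b) and there is nothing to prove. Let $Z_0$ be the noise for the chosen pair. We find a centered noise that serves every $(\varepsilon,\delta)$ in the class and has covariance at most $C\,\mathbb EZ_0Z_0^\top$.

**The class $\delta\ge\lambda_0\varepsilon$.** After normalizing $Z_0$, Lemma 6(b) gives $|a|\le C\delta$ for every column. By Lemma 6(c), a constant multiple of $G$ suffices.

**The classes $\lambda_{i+1}\le\delta/\varepsilon<\lambda_i$, for $0\le i<L$.** Here $\varepsilon_0\le3\varepsilon$. Let $n=\lceil1/\varepsilon_0\rceil$. By group privacy, $Z_0$ $(2,15\lambda_i)$-hides $b=\pm na$ for every column $a$.

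Let $\mu$ be the law of $Z_0$, and let subscripts denote translation. Then $\mu_b\le e^2\mu+\pi$ for a measure $\pi\le\mu_b$ of mass at most $15\lambda_i$. Since $\pi*\mu=\pi_{-b}*\mu_b$ and $\pi_{-b}\le\mu$,
$$\mu_b*\mu\le2e^2\,\mu*\mu+\pi_{-b}*\pi .$$
So the sum of two independent copies of $Z_0$ $(3,225\lambda_{i+1})$-hides $na$.

Normalize this sum and add $G$. By Lemma 6(b), the resulting score satisfies
$$\mathbb E(|\langle X,a\rangle|-6\varepsilon_0)_+\le900\lambda_{i+1}\varepsilon_0\le2700\,\delta .$$
Center the noise, multiply it by $5400$, and apply Lemma 6(c).

**The class $\delta/\varepsilon<\lambda_L$.** Again $\varepsilon_0\le3\varepsilon$, and Lemma 13 applies.

To prove (a), merge these $L+2$ noises by Theorem 1. To prove (b), add independent copies of them. ∎

## 6 Lower bounds

We prove the three parts of Theorem 3. By Lemma 6(c), the noise $G$ $(\varepsilon,\varepsilon e^{-p})$-hides every $a$ with $|a|\le c\varepsilon/\sqrt p$, for $\varepsilon\le1\le p$. We also use that the unit sphere of $\mathbb R^k$ contains points $w_1,\dots,w_{5^k}$ with $\max_j\langle y,w_j\rangle\ge|y|/2$ for all $y$.

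### 6.1 Many noises

Let $k=\lfloor\log_5J\rfloor\le d$ and work in the first $k$ coordinates. Take $Z_j=\mathsf{Lap}(1)\,w_j$. It has covariance at most $2I$ and $(1,0)$-hides $w_j$.

Suppose that $Z$ $(1,0)$-hides every $w_j$ and $\mathbb EZZ^\top\preceq v^2I$, where $v\ge1$. By Lemma 6(a), rescaled, the score $X$ of $Z+vG$ has $|\langle X,w_j\rangle|\le3/2$ for all $j$. Hence $|X|\le3$. Cramér–Rao gives $\mathbb E|X|^2\ge k/(2v^2)$, so $v^2\ge k/18$.

### 6.2 A common error matrix

We place the previous example at $J=5^k$ different values of $\delta$. Put
$$r=20k,\quad q=\lceil\sqrt r\,\rceil,\quad n_j=q^{4j},\quad\varepsilon_j=q^{j-J},\quad\delta_j=\varepsilon_je^{-rn_j}\qquad(1\le j\le J).$$
Divide the coordinates into $m=\lfloor d/k\rfloor$ blocks of size $k$, ignoring any that remain. We can choose $k=\Omega(\log\log d)$ with $m\ge e^rn_J$. The columns of type $j$ are all the vectors
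$$\frac{\varepsilon_j}{n_j}\sum_{l\in S}\pm\,e_l\otimes w_j,\qquad S\subseteq[m],\ |S|=n_j .$$

**Each guarantee alone.** To obtain $(\varepsilon_j,\delta_j)$-DP, add three independent noises.

- $\mathsf{Lap}(1)$ in each coordinate hides the types $i<j$, whose $\ell_1$ norms are at most $\sqrt k\,\varepsilon_i\le\varepsilon_j$.
- $\mathsf{Lap}(1)$ along each $e_l\otimes w_j$ hides type $j$.
- $CG$ hides the types $i>j$, whose Euclidean norms are $q^{-i-J}\le\varepsilon_j/\sqrt{rn_j}$.

The total covariance is at most $O(1)I$.

**All guarantees together.** Suppose that one mechanism has all $J$ guarantees and mean squared error at most $v^2km$, where $v\ge1$. Let $Z$ be its noise from Lemma 5. Let $X$ be the score of $Z+vG$, with blocks $X_l$. For a column $a$ of type $j$, Lemma 6(a) gives
$$\Pr[\langle X,a\rangle\ge3\varepsilon_j]\le2e^{-rn_j}.$$

Let $f_j$ be the fraction of blocks with $|\langle X_l,w_j\rangle|\ge3$. Suppose $f_j\ge4e^{-r/2}$, so that $f_jm\ge2n_j$. A uniformly random column of type $j$ then uses only such blocks, with matching signs, with probability at least $(f_j/4)^{n_j}\ge e^{-rn_j/2}$. Hence $\Pr[f_j\ge4e^{-r/2}]\le2e^{-r/2}$, and $\mathbb Ef_j\le6e^{-r/2}$.

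For a uniformly random block $l$, it follows that $\Pr[|X_l|>6]\le6\cdot5^ke^{-10k}$. Since $\mathbb E|X_l|^4\le3k^2/v^4$, Cauchy–Schwarz gives
$$\mathbb E|X_l|^2\le36+\frac k{4v^2}.$$
Cramér–Rao gives $\mathbb E|X_l|^2\ge k/(2v^2)$. Thus $v^2\ge k/144=\Omega(\log\log d)$.

### 6.3 A common mean squared error

Take $J=\Theta(\log d)$ disjoint blocks of dimensions $k_j=4^j$. Put $\varepsilon_j=2^{(j-J)/2}$ and $\delta_j=\varepsilon_je^{-C_1k_j}$. The columns supported on block $j$ are the points $w_i\in\mathbb R^{k_j}$, scaled by $\varepsilon_j/k_j$.

To obtain $(\varepsilon_j,\delta_j)$-DP, use Laplace noise on the blocks $i\le j$ and Gaussian noise on the others. Block $i\le j$ contributes squared error $O(\varepsilon_i^2/\varepsilon_j^2)=O(2^{i-j})$. Block $i>j$ contributes $O(\varepsilon_i^2k_j/(\varepsilon_j^2k_i))=O(2^{j-i})$. The total is $O(1)$.

Now suppose that one mechanism has all $J$ guarantees. Apply Lemma 5, and then Lemma 13 to block $j$. This increases the error on that block by at most a constant factor and gives a score with $|s|\le k_j$. By Cramér–Rao, the new error is at least $1$. So every block contributed $\Omega(1)$ to the original noise, and the mean squared error is $\Omega(\log d)$. This completes the proof of Theorem 3. ∎

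## 7 Discussion

Within the admissible range, fixing $\delta$ before choosing the noise saves at most a factor $O(\log\log d)$ in variance once the error matrix is prescribed. The larger factor in Theorem 2(b) arises because different values of $\delta$ can call for placing the error in different directions.

The merged noise does not depend on the data. For lower-triangular workloads such as prefix sums, it can be drawn in advance and used under continual observation on non-adaptive streams. Our proof uses compactness and gives large constants. It remains open whether the merged noise can be sampled efficiently, for example when each $Z_j$ comes from a Laplace factorization mechanism. We also have not treated $\varepsilon>1$.

## References

1. J. D. Andersson, R. Pagh, T. A. Steiner, S. Torkamani. Count on your elders: Laplace vs Gaussian noise. arXiv, August 2024.
2. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
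3. K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
4. Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
5. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
6. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
7. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
8. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
9. A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.
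10. R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
11. Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273.
12. D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.
13. M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.
14. D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
15. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.
16. B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.
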